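\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\std}{\boldsymbol{\sigma}}
\newcommand{\obs}{\boldsymbol{Y}}
\newcommand{\Naive}{\mathsf{Naive}}
\newcommand{\Linear}{\mathsf{Linear}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\IL}{\mathsf{IgnoreLarge}}
\newcommand{\ILE}{\mathsf{IgnoreLargeExp}}
\newcommand{\good}[1]{\mathcal{S}_{(\D,n,#1)}}
\newcommand{\goodMHR}[1]{\mathcal{S}^{\mathrm{MHR}}_{(\D,n,#1)}}

\title{Short Proofs for Reward Selection with Noisy Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
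One of $n$ boxes must be chosen. The boxes hold i.i.d.\ rewards from an unknown
distribution, and each reward is seen through Gaussian noise whose standard
deviation $\sigma_i$ is known. A linear policy subtracts a common multiple of
$\sigma_i$ from each observation and takes the best result. Azizzadenesheli,
Dang, Mehta, Psomas and Zhang proved that every monotone hazard rate (MHR)
distribution has a small noise instance on which all linear policies are within
a constant factor of a random choice, while the optimal policy is within a
constant factor of a prophet.

We give a short, self-contained proof of this theorem, with the same hypotheses
and better constants. One comparison cancels the policy's multiplier, and this
yields a pointwise bound on the reward of all linear policies at once. No
posterior mean is estimated. Our lemmas also give one-paragraph proofs of the
same authors' results on the naive policy and on threshold policies.
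\end{abstract}

\section{Introduction}

Consider $n$ boxes with hidden rewards $X_1,\dots,X_n$, sampled independently
from a distribution $\D$ that you do not know. Box $i$ displays a number $Y_i$,
which is its reward plus centered Gaussian noise of known standard deviation
$\sigma_i$. You may keep one box. Bax et al.~\cite{BKMR12} introduced this model
for ad auctions, in which some click-through rates are estimated much more
accurately than others.

The $\Naive$ policy keeps the box with the largest $Y_i$, and so it favors noisy
boxes. Bax et al.\ proposed to correct this with a \emph{linear} policy, which
maximizes $Y_i-\gamma\sigma_i$. Azizzadenesheli et al.~\cite{ADMPZ23} showed that
the correction can fail badly, even if $\D$ is MHR, many boxes have small noise,
and $\gamma$ is chosen after seeing the observations. Their hard instance is easy
to describe, but its analysis takes several pages and a long chain of lemmas.
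How much of that analysis is necessary?

\subsection{Our contribution}

Our main result is a short proof of the lower bound for linear policies,
\cite[Theorem~4]{ADMPZ23}, which appears here as Theorem~\ref{thm:linear}. The
whole proof consists of Lemmas~\ref{lem:quiet}--\ref{lem:mhr} and
Section~\ref{sec:linear}.

We keep the shape of the original instance: one exact box, about $n^{1/5626}$
boxes with small noise $s$, and all other boxes with large noise $b$. The original
analysis treats small and large $\gamma$ separately and keeps track of six events.
It bounds the posterior mean of a truncated reward, after proving that posterior
means are monotone. It also develops a concentration inequality for MHR maxima,
and it imports five results on MHR distributions from~\cite{BP96,CD11}. Three
observations replace these steps.

First, \emph{$\gamma$ cancels}. If a small noise box $i$ beats both the exact box
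and a large noise box $j$, then $Y_i/s\ge Y_j/b$, whatever $\gamma$ is. Apart from
rare values of the noise, this forces $X_i$ far into the tail of $\D$.

Second, \emph{only one large noise box can be chosen}, namely the one with the
largest observation. As $b\to\infty$ the noise alone decides which box this is,
so its expected reward tends to $\E[\D]$. Truncation and posterior means are
therefore unnecessary.

Third, \emph{one tail estimate suffices}. It follows from Markov's inequality and
the fact that MHR tails are submultiplicative. It serves both to bound linear
policies from above and to bound the optimal policy from below.

For completeness we also reprove the other three theorems of~\cite{ADMPZ23} on
small noise environments: the failure of $\Naive$ (Section~\ref{sec:naive}) and
the two guarantees for threshold policies (Section~\ref{sec:threshold}). In each
case the hypotheses are unchanged and the constant improves. We do not revisit
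their results on large noise environments.

\subsection{Related Work}

The closest work is~\cite{ADMPZ23}. The four theorems, the noise conditions, the
threshold policies and the shape of both hard instances come from there. So does
the idea of trapping the small noise boxes between an exact box and many noisy
ones. Our numbering and comparisons refer to the arXiv version. The paper later
appeared at ALT 2026, and we have not compared against the proceedings text. We
know of no other proof of the lower bound for linear policies. Mahdian, Mao and
Wang~\cite{MMW22} study regret in a variant with adversarial rewards, and Kim and
Perchet~\cite{KP26} study online selection from noisy observations.

Our tools are classical. The cancellation of $\gamma$ is an instance of a familiar
fact in multiobjective optimization: a weighted sum can only select points on the
boundary of the convex hull~\cite{DD97}. Here the points are $(\sigma_i,Y_i)$.
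Submultiplicativity of tails is the ``new better than used'' property from
reliability theory~\cite{BP75}. Lemma~\ref{lem:mhr} is a variant of the quantile
and tail estimates of Cai and Daskalakis~\cite{CD11}, and Lemma~\ref{lem:quiet}
uses the textbook bound on Gaussian maxima~\cite[Section~2.5]{BLM13}. We prove
all of these in the form we need.

\section{Preliminaries}

The rewards $X_1,\dots,X_n$ are i.i.d.\ from a distribution $\D$ on $[0,\infty)$
with mean $\mu\in(0,\infty)$. The observations are $Y_i=X_i+\sigma_iZ_i$, where
the $Z_i$ are standard normal variables, independent of each other and of the
rewards. Noise vectors $\std$ are always sorted, so that
$0\le\sigma_1\le\dots\le\sigma_n$. We write $M_k=\E[\D_{k:k}]$ for the expected
maximum of $k$ samples, $S(x)=\Pr[X_1>x]$ for the tail, and $x^+=\max\{x,0\}$.
The distribution is MHR if it has a density $f$ whose hazard rate $h=f/S$ is
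non-decreasing on $\{S>0\}$.

\paragraph{Policies and benchmarks}
A policy $A$ sees $(\std,\obs)$ and chooses a box $I$. Its expected reward is
$R_A(\D,\std)=\E[X_I]$. Given $\gamma:\R^n\times\R^n\to\R$, the policy
$\Linear_\gamma$ chooses a box with the largest \emph{score}
$Y_i-\gamma(\std,\obs)\sigma_i$, breaking ties arbitrarily. The case $\gamma=0$ is
$\Naive$. The policy $\Opt_\D$ maximizes $\E[X_i\mid Y_i]=\E[X_i\mid\obs]$, so no
policy has a larger expected reward. A random box earns $\mu$, and a prophet who
sees the rewards earns $M_n$.

\paragraph{Small noise environments}
The next two definitions are from~\cite{ADMPZ23}, where $cn$ and $n^c$ are treated
as integers. We round them up. In both, $c\in(0,1]$.

\begin{definition}[Small noise]
$\std\in\good{c}$ if $\sigma_k\le M_k/(5\sqrt{2\ln n})$ for $k=\lceil cn\rceil$.
\end{definition}

\begin{definition}[Small noise for MHR]
$\std\in\goodMHR{c}$ if $\sigma_k\le M_k/(18\sqrt{2c\ln n})$ for
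$k=\lceil n^c\rceil$.
\end{definition}

\subsection{Technical Lemmas}

The first two lemmas say what the largest observation in a group of boxes is worth
when the noise is small and when it is large.

\begin{lemma}\label{lem:quiet}
Choosing the largest observation among boxes $1,\dots,k$ earns at least
$M_k-\sigma_k\sqrt{2\ln k}$ in expectation.
\end{lemma}

\begin{proof}
Let $I$ be the chosen box, let $K$ be the first maximizer of $X_i$ over $i\le k$,
and let $V=\max_{i\le k}\sigma_iZ_i$. Then $X_I+V\ge Y_I\ge Y_K$. Since $K$ is
independent of the noise, $\E[Y_K]=M_k$. For $\lambda>0$, Jensen's inequality gives
$e^{\lambda\E[V]}\le\sum_{i\le k}\E[e^{\lambda\sigma_iZ_i}]
\le ke^{\lambda^2\sigma_k^2/2}$.
Optimizing over $\lambda$ gives $\E[V]\le\sigma_k\sqrt{2\ln k}$.
\end{proof}

\begin{lemma}\label{lem:loud}
Give every box in a fixed nonempty set $B$ the noise level $b$, and let $J$ be the
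box of $B$ with the largest observation. Then $\E[X_J]\to\mu$ as $b\to\infty$.
\end{lemma}

\begin{proof}
Let $K$ be the almost surely unique maximizer of $Z_j$ over $B$. It is independent
of the rewards, so $\E[X_K]=\mu$. Since $J$ maximizes $Z_j+X_j/b$, almost surely
$J=K$ for all large $b$. Now apply dominated convergence, using
$0\le X_J\le\sum_{j\in B}X_j$.
\end{proof}

The MHR assumption enters our theorems only through the next lemma.

\begin{lemma}\label{lem:mhr}
Let $\D$ be MHR, and let $k,d,m$ be positive integers. Then
\[
\textup{(a)}\quad \E[(X_1-2dM_k)^+]\le\frac{\mu}{k^d},
\qquad\qquad
\textup{(b)}\quad M_m\le(2d+1)M_k\ \text{ if } m\le k^d.
\]
\end{lemma}

\begin{proof}
Since $S(x)=\exp(-\int_0^xh)$ wherever $S(x)>0$, and $h$ is non-decreasing,
\begin{equation}\label{eq:nbu}
S(x+y)\le S(x)S(y)\qquad\text{for all }x,y\ge0.
\end{equation}
Markov's inequality for the maximum of $k$ samples gives
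$\frac12\le(1-S(2M_k))^k\le e^{-kS(2M_k)}$, so $S(2M_k)\le1/k$.
By~\eqref{eq:nbu}, $S(2dM_k+x)\le k^{-d}S(x)$, and integrating over $x\ge0$
proves~(a). For~(b), take expectations in
$\max_{i\le m}X_i\le2dM_k+\sum_{i\le m}(X_i-2dM_k)^+$ and use~(a) and
$\mu\le M_k$.
\end{proof}

The last lemma is \cite[Lemma~2]{ADMPZ23}. It is not needed for linear policies.

\begin{lemma}\label{lem:subset}
For every $\D$ and all integers $1\le j\le k$, we have $M_j\ge\frac jkM_k$.
\end{lemma}

\begin{proof}
Given $k$ samples, a uniformly random set of $j$ of them contains a largest one
with probability at least $j/k$, and all samples are non-negative.
\end{proof}

\section{Negative results under small noise}

\subsection{Warm-up: the $\Naive$ policy}\label{sec:naive}

\begin{theorem}[{\cite[Theorem~3]{ADMPZ23}, with $6$ in place of $8$}]
\label{thm:naive}
Let $\D$ be any distribution, $n\ge46$ and $0<c\le(n-6\ln n)/n$. Some
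$\std^*\in\good{c}$ satisfies
\[
R_{\Naive}(\D,\std^*)\le\frac{6\mu}{M_n}\,R_{\Opt_\D}(\D,\std^*).
\]
\end{theorem}

\begin{proof}
Give the last $m=\lceil\log_2n\rceil$ boxes noise $b$, and the others noise $0$.
As $m\le6\ln n$, this vector lies in $\good{c}$. As $m\le n/2$,
Lemma~\ref{lem:subset} gives $R_{\Opt_\D}\ge M_{n-m}\ge M_n/2$. Among the noisy
boxes, let $J$ have the largest observation and let $W$ be the largest $Z_j$.
Put $X^*=\max_{i\le n}X_i$. If $\Naive$ chooses a noiseless box, then
$bW\le Y_J\le X^*$. Its reward is therefore at most $X_J+X^*\one\{bW\le X^*\}$.
By Lemma~\ref{lem:loud} and dominated convergence, as $b\to\infty$ the
expectation of this bound tends to
$\mu+M_n\Pr[W\le0]\le\mu+n\mu2^{-m}\le2\mu$.
Hence $R_{\Naive}\le3\mu$ for large $b$.
\end{proof}

\subsection{Linear policies}\label{sec:linear}

\begin{theorem}[{Main theorem; \cite[Theorem~4]{ADMPZ23}}]\label{thm:linear}
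There is an absolute constant $n_0$ with the following property. For every MHR
distribution $\D$ and every $n\ge n_0$, there is a $\std^*\in\goodMHR{1/5626}$
such that every $\gamma:\R^n\times\R^n\to\R$ satisfies
\[
R_{\Linear_\gamma}(\D,\std^*)\le
84000\cdot\frac{\E[\D]}{\E[\D_{n:n}]}\cdot R_{\Opt_\D}(\D,\std^*).
\]
\end{theorem}

For the exponential distribution $M_n/\mu=\sum_{i\le n}1/i\ge\ln n$, so every
linear policy loses a factor of $\Omega(\ln n)$.

To construct the instance, set
\[
k=\lceil n^{1/5626}\rceil,\qquad t=\sqrt{2\ln k},\qquad s=\frac{M_k}{18t},\qquad
\sigma^*_i=\begin{cases}0&i=1,\\ s&2\le i\le k,\\ b&k<i\le n.\end{cases}
\]
Let $J$ be the almost surely unique maximizer of $Y_j$ over $j>k$. By
Lemma~\ref{lem:loud}, we can fix $b\ge s$ so large that $\E[X_J]\le2\mu$. None of
these choices involves $\gamma$. Since $\ln k\ge(\ln n)/5626$, we have
$\std^*\in\goodMHR{1/5626}$.

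We bound the optimal policy first, and then the linear policies.

\begin{lemma}\label{lem:opt}
$R_{\Opt_\D}(\D,\std^*)\ge M_n/12000$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:quiet} gives $R_{\Opt_\D}\ge M_k-st=\frac{17}{18}M_k$, and
Lemma~\ref{lem:mhr}(b) with $d=5626$ gives $M_k\ge M_n/11253$.
\end{proof}

\begin{lemma}\label{lem:lin}
There is an absolute constant $n_0$ such that
$R_{\Linear_\gamma}(\D,\std^*)\le7\mu$ for all $n\ge n_0$ and all $\gamma$.
\end{lemma}

\begin{proof}
Let $W=\max_{j>k}Z_j$. Call a box $i\in\{2,\dots,k\}$ \emph{lucky} if $Z_i>t$ or
$W\le73t$. This event is independent of the rewards, and we claim that it has
probability at most $2/k$. Indeed, $\Pr[Z_i>t]\le e^{-t^2/2}=1/k$. Also, as
$n\to\infty$, we have $n-k=k^{5626-o(1)}$ and
\[
p:=\Pr[Z_1>73t]\ge\frac{e^{-(73t+1)^2/2}}{\sqrt{2\pi}}=k^{-5329-o(1)}.
\]
Hence $\Pr[W\le73t]\le e^{-(n-k)p}\le\exp(-k^{297-o(1)})\le1/k$ for $n\ge n_0$.
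This calculation does not involve $\D$, so $n_0$ is absolute.

Now fix an outcome. Let $I$ be the chosen box, and write $\gamma$ for the realized
multiplier. If $I>k$, then $I=J$, because the boxes after $k$ all receive the same
discount. Suppose that $2\le I\le k$. The score of $I$ is non-negative, since box
$1$ has score $X_1\ge0$. As $s\le b$, every $j>k$ satisfies
\[
Y_I-\gamma s\ \ge\ \frac sb\,(Y_I-\gamma s)\ \ge\ \frac sb\,(Y_j-\gamma b)
\ \ge\ sZ_j-\gamma s.
\]
The term $\gamma s$ cancels, leaving $X_I\ge s(W-Z_I)$. If $I$ is not lucky, it
follows that $X_I\ge72st=4M_k$, and so $X_I\le2(X_I-2M_k)$. Thus, in every case,
\[
X_I\ \le\ X_1+X_J+\sum_{i=2}^k
\Bigl(2(X_i-2M_k)^++X_i\,\one\{i\text{ is lucky}\}\Bigr).
\]
Taking expectations and using Lemma~\ref{lem:mhr}(a) with $d=1$,
\[
\E[X_I]\le\mu+2\mu+k\Bigl(\frac{2\mu}k+\frac{2\mu}k\Bigr)=7\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
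By Lemmas~\ref{lem:lin} and~\ref{lem:opt},
$R_{\Linear_\gamma}\le7\mu\le7\mu\cdot12000\,R_{\Opt_\D}/M_n$.
\end{proof}

\begin{remark}
The theorem does not require an explicit $b$, but $b=n\mu\ge s$ works. If $J=j$,
then $Z_j+X_j/b\ge\max_{l>k,\,l\ne j}Z_l$. Given $X_j$, this event has probability
at most $\frac1{n-k}+\frac{X_j}{b\sqrt{2\pi}}$, by symmetry and because the normal
density is at most $1/\sqrt{2\pi}$. Integrating~\eqref{eq:nbu} over $x,y\ge0$ gives
$\E[X_j^2]\le2\mu^2$. Therefore
$\E[X_J]\le\mu+2n\mu^2/(b\sqrt{2\pi})\le2\mu$.
\end{remark}

\section{Guarantees for the threshold policies}\label{sec:threshold}

Both policies of~\cite{ADMPZ23} draw $\alpha$ uniformly from $[0,1]$ and choose
the largest observation among the first $j$ boxes. For $\IL$,
$j=\lfloor\alpha n\rfloor$, and we take $j=1$ when $\alpha n<1$. For $\ILE$,
$j=\lfloor n^\alpha\rfloor$. Rewards are non-negative, so it suffices to apply
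Lemma~\ref{lem:quiet} on one interval of values of $\alpha$.

\begin{theorem}[{\cite[Theorem~5]{ADMPZ23}, with $15$ in place of $20$}]
Let $\D$ be any distribution, $c\in(0,1]$, $n\ge4$ and $\std\in\good{c}$. Then
$R_{\IL}(\D,\std)\ge\frac{c^2}{15}M_n$.
\end{theorem}

\begin{proof}
Let $k=\lceil cn\rceil$. With probability $k/(2n)$ we have
$\alpha n\in[k/2,k]$, and then $k/3\le j\le k$. For each such $\alpha$,
Lemmas~\ref{lem:quiet} and~\ref{lem:subset} show that the expected reward is at
least $M_k/3-M_k/5=2M_k/15$. Using Lemma~\ref{lem:subset} again,
\[
R_{\IL}\ge\frac k{15n}M_k\ge\frac{k^2}{15n^2}M_n\ge\frac{c^2}{15}M_n.\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem~6]{ADMPZ23}, with $180$ in place of $576$}]
Let $\D$ be MHR, $c\in(0,1]$, $n\ge e^{4/(c\pi)}$ and $\std\in\goodMHR{c}$. Then
$R_{\ILE}(\D,\std)\ge\frac{c^2}{180}M_n$.
\end{theorem}

\begin{proof}
Let $k=\lceil n^c\rceil$, and note that $n^c\ge e^{4/\pi}>3$. With probability
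$c/3$ we have $\alpha\in[2c/3,c]$. Then $2\le j\le n^c$ and
$j^2\ge j+1>n^{2c/3}$, so $j^3\ge k$. For each such $\alpha$,
Lemmas~\ref{lem:quiet} and~\ref{lem:mhr}(b) show that the expected reward is at
least $M_k/7-M_k/18\ge M_k/12$. Lemma~\ref{lem:mhr}(b) with $d=\lceil1/c\rceil$
gives $M_n\le(2/c+3)M_k\le5M_k/c$. Hence
\[
R_{\ILE}\ge\frac c3\cdot\frac1{12}\cdot\frac c5\,M_n=\frac{c^2}{180}M_n.\qedhere
\]
\end{proof}

\end{document}
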